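# Towards Identifiable World Models under Arbitrary Hidden Confounding: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A world model transfers most easily when its latent variables are those of the environment. The identifiability theorem of Yang et al. (2025) guarantees this when the state variables are independent given the previous state. Unrecorded actions and drifting change factors destroy that independence. We allow a hidden context of any dimension, with any dynamics, to act on every state variable, in both the true and the learned model. For smooth decoders we determine exactly when identification survives. Among models whose mechanisms have Hölder exponent above $\rho$ on average over the context, a variable is identifiable if and only if the transition density nowhere has smoothness above $2\rho$ along it. For a generic model with twice continuously differentiable mechanisms, the whole state is identifiable even if the decoders are only continuous. Gaussian transitions lie on the negative side of the threshold. For them we find the exact sparsity of confounding that restores identifiability.

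## 1 Introduction

Causal world models aim to describe an environment by variables that keep their meaning across tasks. Theorem 1 of Yang et al. (2025), which builds on Yao et al. (2022), recovers such variables component-wise under two conditions. The variables must be independent given the previous state, and $2d$ derivatives of their log-densities must be linearly independent functions of that state.

The first condition fails in two ordinary scenarios:

1. *Unrecorded actions:* a random action moves several variables at once, as one push moves both the cart and the pole in CartPole.
2. *Drifting change factors:* a quantity such as friction varies over time and enters several mechanisms.

Existing remedies assume finitely many regimes or a sparse Markov network. A continuous hidden cause usually fits neither. It may seem hopeless to leave this cause unrestricted, since every distribution is a mixture of product distributions.

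The way out is that smoothness multiplies across independent factors. If each factor has smoothness $\rho$, then any mixture of products has smoothness $2\rho$ in frequency directions away from the coordinate axes. Anything rougher must be aligned with an axis. We show that this is the only information about the axes that survives arbitrary confounding. Our contributions are as follows.

- We give a necessary and sufficient condition for identifying each state variable under arbitrary hidden confounding.
- For generic twice continuously differentiable mechanisms, we prove component-wise identifiability without independence given the past and without differentiable decoders.
- For sufficiently variable Gaussian transitions, we give an exact graphical criterion that uses only pairwise independence.

## 2 World Models with Hidden Contexts

We first add a hidden context to the transition model, then measure the regularity of its mechanisms, and then state the results.

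### 2.1 Augmenting the Transition Model

Fix $d\ge2$ and a finite horizon $T\ge1$. The initial state $s_0\in\mathbb R^d$ has a positive density. Writing $u=(s_0,\dots,s_{t-1})$ for the past, a *model* is

$$
\begin{cases}
\text{context:} & c_t\sim\pi_t(dc\mid u),\\
\text{transition:} & s_{k,t}\sim p_{k,t}(\cdot\mid u,c_t),\ \text{independently for }k=1,\dots,d,\\
\text{observation and reward:} & y_t=[o_t,r_{t+1}]=g(s_t)+\epsilon_t .
\end{cases}\tag{1}
$$

The context is unobserved and takes values in any measurable space. It may have memory, since $\pi_t$ is simply its conditional law given $u$. The *mechanisms* $p_{k,t}$ are jointly measurable densities, continuous in their first argument. We assume that the transition density

$$P_t(x\mid u)=\int\prod_kp_{k,t}(x_k\mid u,c)\,\pi_t(dc\mid u)$$

is positive and jointly continuous.

The decoder $g$ is a homeomorphism onto a closed subset of a Euclidean space. As in the proof of Yang et al., the noises $\epsilon_t$ are i.i.d., independent of the states, and have the same law in all models compared. Their characteristic function vanishes only on a null set. Zero noise is allowed.

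Two models are *equivalent* if they give $(y_0,\dots,y_T)$ the same law. Hats mark the second model. Dividing characteristic functions (Khemakhem et al., 2020) shows that $(g(s_t))_t$ and $(\hat g(\hat s_t))_t$ have the same law. So the decoders have the same image, and $h=g^{-1}\circ\hat g$ is a homeomorphism.

The map $h$ carries $\hat P_t(\cdot\mid\hat u)$ to $P_t(\cdot\mid u)$, where $u$ is the image of $\hat u$. By continuity this holds for every past. If $h$ is $C^1$, then

$$\hat P_t(z\mid\hat u)=P_t(h(z)\mid u)\,|\det Dh(z)|.\tag{2}$$

### 2.2 Characterization of Regularity

Some regularity is indispensable, since otherwise the context could be the next state itself. Let $\Delta_\delta f=f(\cdot+\delta)-f$, and let $\Delta^n_\delta$ be its $n$-th power.

**Regularity of the mechanisms.** For $\rho>0$, a model belongs to $\mathcal M_\rho$ if there are $\sigma>\rho$ and an integer $n\ge\sigma$ such that

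$$
\int\prod_{k\in A}\big|\Delta^n_{\delta_k}p_{k,t}(x_k\mid u,c)\big|\prod_{k\notin A}p_{k,t}(x_k\mid u,c)\,\pi_t(dc\mid u)\le C\prod_{k\in A}|\delta_k|^\sigma\tag{3}
$$

for all $t$, all $|A|\le2$ and all $|\delta_k|\le1$, with $C$ uniform on compact sets of $(u,x)$. This holds, for instance, if the mechanisms are locally bounded in $C^\sigma$, uniformly in $c$. In that case it places no restriction on $\pi_t$.

**Regularity of the transition density.** Let $\alpha_k\in[0,\infty]$ be the supremum of the numbers $\alpha$ for which there are a nonempty open box $B$ and an integer $n$ with

$$|\Delta^n_{\delta e_k}P_t(x\mid u)|\le C|\delta|^\alpha\qquad\text{for all }t,\ x\in B,\ |\delta|\le1,$$

with $C$ uniform on compact sets of pasts. Thus $\alpha_k$ is the best smoothness along $x_k$ that holds in some region for all pasts. Every model in $\mathcal M_\rho$ has $\alpha_k>\rho$.

### 2.3 Identifiability of Confounded World Models

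Theorem 1 gives the exact threshold for smooth decoders. Theorem 2 and Corollary 1 remove smoothness of the decoders, and Theorem 3 treats Gaussian transitions. The proofs are in Appendix A.

**Definition 1.** The variable $s_k$ is *identifiable in a class* if, for every equivalent model in that class, $h_k$ is an invertible function of a single coordinate. The state is *component-wise identifiable* if this holds for every $k$.

**Theorem 1 (Sharp threshold).** *Let $\rho>0$, and consider the class of models in $\mathcal M_\rho$ whose decoder is a $C^\infty$ embedding. For every model in this class and every $k$,*

$$s_k\text{ is identifiable in the class}\iff\alpha_k\le2\rho .$$

Without smooth decoders, the roughness of one density could be blamed on the decoder. Variation with the past rules this out.

**Theorem 2 (Continuous decoders).** *Let $\rho\ge1$. Suppose that, for some $t$, the density $P=P_t$ satisfies the following conditions.*

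1. *Each $P(\cdot\mid u)$ is $C^1$. At every $x$, the vectors $(P,\nabla_xP)(x\mid u)$ span $\mathbb R^{d+1}$ as $u$ varies.*
2. *For each $k$ and each $x$ in a dense set, there are functions $F_m$, scales $\delta_m\downarrow0$ and amplitudes $\varepsilon_m\ge\delta_m^{2\rho+o(1)}$ such that*
$$F_m(x+\delta_mv)/\varepsilon_m\to f(v_k)\quad\text{locally uniformly in }v,$$
*where $f$ is not a polynomial. Each $F_m$ is a finite combination $\sum_i\gamma_iP(\cdot\mid u_i)$ with $\sum_i|\gamma_i|\le1$, and the pasts $u_i$ lie in a compact set independent of $m$.*

*Then the state is component-wise identifiable in $\mathcal M_\rho$. Neither decoder need be differentiable.*

These conditions are generic. Fix an integer $r\ge2$, a compact metric space $\Omega$ of contexts, and any weakly continuous kernel $\pi_1(dc\mid s_0)$. Let $\mathcal P_r$ be the space of positive mechanisms $(p_{k,1}(\xi\mid s_0,c))_k$ whose $\xi$-derivatives of orders $0,\dots,r$ are jointly continuous. Give it the topology of locally uniform convergence of these derivatives.

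**Corollary 1 (Generic identifiability).** *The space $\mathcal P_r$ is a Baire space. For all mechanisms in a residual subset of it and every decoder, the state is component-wise identifiable in $\mathcal M_{r/2}$. Only the law of $(y_0,y_1)$ is needed.*

The case $r=2$ corresponds to the order of differentiability in the current state assumed by Yang et al. The alternatives in $\mathcal M_1$ include all models with positive, jointly $C^2$, conditionally independent mechanisms, as well as arbitrarily confounded ones.

For the last result, the *dependence graph* of a model at time $t$ joins two variables unless they are independent given every past. For a graph $G$, let $N[k]$ consist of $k$ and its neighbours. Let $\Theta_G$ be the set of pairs $(\mu,\Sigma)$ with $\mu\in\mathbb R^d$, $\Sigma\succ0$ and $\Sigma_{kl}=0$ for $l\notin N[k]$.

**Theorem 3 (Gaussian transitions).** *Suppose $P_t(\cdot\mid u)=\mathcal N(\mu(u),\Sigma(u))$ with parameters in $\Theta_G$. Suppose also that no nonzero real-analytic function on $\Theta_G$ vanishes at all these parameters. Consider all models whose dependence graph at time $t$ has at most as many edges as $G$. The state is component-wise identifiable in this class if and only if there are no $k\ne l$ with $N[k]\subseteq N[l]$.*

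## 3 Examples

We illustrate the results through three questions.

**Q1: Does a standard noise model meet the threshold?** Let the context be a continuous action, and let

$$s_{k,t}=\mu_k(s_{t-1},c_t)+\lambda_k(s_{t-1},c_t)\,\epsilon^s_{k,t}$$

with independent standard Laplace noises. Take $\mu_k,\lambda_k$ continuous, $\inf\lambda_k>0$, and the policy weakly continuous. The mechanisms are uniformly Lipschitz, so the model lies in $\mathcal M_\rho$ for every $\rho<1$.

Suppose one action $c^0$ always has positive probability, as happens for a clipped Gaussian policy, and each $\mu_k(\cdot,c^0)$ is onto $\mathbb R$. By dominated convergence, the jump of $\partial_kP_t$ at $x$ equals

$$-\int\mathbf 1\{\mu_k=x_k\}\,\lambda_k^{-2}\prod_{l\ne k}p_{l,t}\;d\pi_t .$$

For each $x$ this is negative for some past, so $\alpha_k=1$. With smooth decoders and $\rho<1$, the state is therefore identifiable exactly when $\rho\ge1/2$.

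**Q2: Is the factor two caused by the averaging in (3)?** It is not. Let $d=2$, $0<\alpha<1$, and let $\kappa>0$ be small. Let the states be i.i.d. with density proportional to

$$e^{-|x|^2/2}\Big(1+\kappa\sum_{m\ge1}2^{-m\alpha}\cos2^mx_1\Big).$$

Then $\alpha_1=\alpha$ (Hardy, 1916). Rotate so that $x_1=(z_1+z_2)/\sqrt2$, and put $\omega_m=1/(m(m+1))$ and $b_m^2=2\kappa2^{-m\alpha}/\omega_m$. Let $C_m,S_m$ be the cosine and sine of frequency $2^m/\sqrt2$. The bracket becomes

$$\sum_{m,\ \tau=\pm1}\frac{\omega_m}4\Big[(1+\tau b_mC_m(z_1))(1+\tau b_mC_m(z_2))+(1+\tau b_mS_m(z_1))(1-\tau b_mS_m(z_2))\Big].$$

So the rotated model has positive mechanisms that are *uniformly* bounded in $C^\sigma$ for every $\sigma<\alpha/2$.

**Q3: What happens with Gaussian noise?** Gaussian mechanisms with variances bounded below have $\alpha_k=\infty$. By Theorem 1, no variability condition can identify them under unrestricted confounding.

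Now place $d\ge4$ variables on a cycle, with an independent Gaussian action entering linearly on each edge. Let the coordinates of $(\mu,\Sigma)$ oscillate about $(0,I)$ as small sinusoids of $s_{1,t-1}$ with rationally independent frequencies. By Kronecker's theorem the parameters are dense in a box, so Theorem 3 identifies the state. The conditional Markov network is complete here, so its sparsity gives no information.

## 4 Related Work

The linear independence condition of Yang et al. (2025) descends from Hyvärinen et al. (2019) through Yao et al. (2022). Hidden regimes have been handled when they are finite in number. Hälvä and Hyvärinen (2020) and Song et al. (2023) take them to be Markov. Song et al. (2024) require the regime to be determined by consecutive observations and impose sparsity. Balsells-Rodas et al. (2026) allow state-dependent switching among analytic Gaussian dynamics. Schur (2026) recovers latent actions from diversity among demonstrators. To our knowledge, no earlier result characterizes component-wise identifiability when the hidden cause is unrestricted in both models.

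The idea of reading coordinates from irregularities of a density is not new. Barin-Pacela et al. (2024) identify quantized, possibly dependent factors from axis-aligned discontinuities. Manring and Huang (2026) use kinks of independent sources under analytic mixing. Here alignment follows from the causal model, finite smoothness of any order can be used, and the threshold has a matching converse.

Zhang et al. (2024) and Li et al. (2024) treat dependent latent variables through sparse Markov networks. The edge-counting step of Theorem 3 follows them and Lachapelle et al. (2022), with marginal independence in place of their constraints. Our analytic tools are classical: dominating mixed smoothness (Schmeisser and Triebel, 1987), the integration by parts behind wave front sets (Hörmander, 1983), and Gaussian differentiation identities (Price, 1958).

## 5 Conclusions and Future Work

Independence given the past can be replaced by independence given an arbitrary hidden context, and Theorem 1 states exactly when identifiability survives. The theorem of Yang et al. remains the relevant one for infinitely smooth mechanisms when both models are known to be unconfounded. Our results concern population laws, assume a common observation noise law, and recover the state but not the context. Finite-sample rates near the threshold remain open.

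## Appendix A Proofs of the Identifiability Results

**Notations.** We suppress $t$ and $u$ where possible, and $\|\cdot\|$ is the supremum norm. Constants in $\lesssim$ do not depend on frequencies or step sizes, and are uniform on compact sets of pasts.

A *$\sigma$-decomposition* of a function is a representation $\int\prod_lq_l(x_l,c)\,d\pi(c)$ that satisfies (3), including the case $A=\emptyset$. Here $\pi$ is a positive measure, and the $q_l(\cdot,c)$ are nonnegative, continuous and integrable. The integer $n$ can always be increased.

A *cutoff* is a product $\prod_l\chi_l(x_l)$ of smooth functions with values in $[0,1]$ and compactly supported derivatives.

Fix an even $\eta\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. Let $L_0^{(l)}$ be the Fourier multiplier $\eta(\xi_l)$. For $m\ge1$, let $L_m^{(l)}$ be the multiplier $\eta(2^{-m}\xi_l)-\eta(2^{1-m}\xi_l)$. For $j\in\mathbb N_0^d$ put

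$$L_j=\prod_lL^{(l)}_{j_l},\qquad w(j)=\max_{l\ne l'}(j_l+j_{l'}).$$

The $L_j$ are uniformly bounded on $L^\infty$, and Bernstein's inequality gives $\|\partial^\beta L_jF\|\lesssim2^{\beta\cdot j}\|L_jF\|$. Since $w(j)\ge\max_lj_l$, for $0<\theta<1$ we have

$$\sum_{w(j)\ge M}2^{-\sigma w(j)}\lesssim2^{-\theta\sigma M}.\tag{4}$$

**Lemma 1.** *Finite sums and multiplication by cutoffs preserve $\sigma$-decompositions. If a continuous, compactly supported $F$ has a $\sigma$-decomposition, then $\|L_jF\|\lesssim2^{-\sigma w(j)}$, and $F=\sum_jL_jF$ uniformly.*

*Proof.* The claim for sums is clear. In Leibniz's formula for $\Delta_\delta^{2n}(\chi q)$, at least $n$ differences fall on one of the two factors. Hence

$$|\Delta^{2n}_\delta(\chi q)(\xi)|\lesssim\sum_{m=0}^{2n}\Big(|\Delta^n_\delta q(\xi+m\delta)|+|\delta|^n|q(\xi+m\delta)|\Big).\tag{5}$$

Apply this to each $l\in A$, and use (3) for the subsets of $A$. This proves the claim for cutoffs.

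For $m\ge1$ and $\delta=2^{-m}$, the symbol of $L_m^{(l)}$ is supported in $\frac12\le|\delta\xi_l|\le2$, where $e^{i\delta\xi_l}\ne1$. So $L_m^{(l)}$ is $\Delta^n_{\delta e_l}$ followed by convolution with a kernel whose $L^1$ norm does not depend on $m$. Use this for the two largest entries of $j$, omitting any that are zero, and apply (3). The series converges absolutely by (4), and its cubical partial sums converge to $F$. ∎

The converse direction needs *positive* decompositions, which the next lemma supplies.

**Lemma 2.** *Let $0<\sigma\le n$ and $N_0=2n+d+1$. There are constants $C_0,C_1$, depending only on $d,n$, with the following property. Suppose $j\in\mathbb N_0^d$ and $\|\partial^\beta G\|\le\varepsilon2^{\beta\cdot j}$ for $|\beta|\le N_0$. Then $G+C_0\varepsilon$ has a countable $\sigma$-decomposition with constant at most $C_1\varepsilon2^{\sigma w(j)}$.*

*Proof.* After rescaling each variable, it suffices to treat $j=0$ and $\varepsilon=1$, and to prove (3) for steps of every size.

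Take $0\le\phi\in C_c^\infty(-1,1)$ with $\sum_{\nu\in\mathbb Z}\phi(\cdot-\nu)=1$. Write $E_m(\xi)=\cos m\xi$ for $m\ge0$ and $E_m(\xi)=\sin m\xi$ for $m<0$. For $\nu\in\mathbb Z^d$, cut $G$ off inside $\nu+(-\pi,\pi)^d$ and expand in a Fourier series. On $\nu+[-1,1]^d$ this gives

$$G(x)=\sum_{m\in\mathbb Z^d}\gamma_{\nu,m}\prod_lE_{m_l}(x_l),\qquad|\gamma_{\nu,m}|\le b_m:=C(1+|m|)^{-N_0}.$$

Put $C_0=\sum_mb_m$. Averaging over signs yields

$$G+C_0=\sum_{\nu,m}\ \sum_{\tau\in\{\pm1\}^d}2^{-d}\Big(b_m+\gamma_{\nu,m}\prod_l\tau_l\Big)\prod_l\phi(x_l-\nu_l)\big(1+\tau_lE_{m_l}(x_l)\big).$$

All factors are nonnegative, and the weights lie in $[0,2b_m]$.

An $n$-th difference of one factor is $\lesssim(1+|m|)^n\min(1,|\delta|^n)\le(1+|m|)^n|\delta|^\sigma$. At a given point it is nonzero for at most $2(n+1)$ values of $\nu_l$. At most two factors are differenced, and $\sum_mb_m(1+|m|)^{2n}<\infty$. This proves (3). ∎

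### A.1 Proof of Theorem 1

Steps 1 and 2 prove identifiability when $\alpha_k\le2\rho$. Steps 3 and 4 construct an alternative model when $\alpha_k>2\rho$.

**Step 1: a mixed variable gains smoothness.** Take an equivalent model in the class, and $\sigma>\rho$ valid for both models. Suppose $\partial_ah_k$ and $\partial_bh_k$ are both nonzero at a point $z^0$, with $a\ne b$.

Define the vector field $V_a$ by $V_a(f\circ h^{-1})=(\partial_af)\circ h^{-1}$, and define $V_b$ likewise. Both have nonzero $k$-th component on a neighbourhood $O$ of $x^0=h(z^0)$.

Choose a cutoff $\chi$ compactly supported in $O$ and equal to $1$ near $x^0$. Choose a compactly supported cutoff $\hat\chi$ equal to $1$ on $h^{-1}(\operatorname{supp}\chi)$. Put $F=\chi P$, $\hat F=\hat\chi\hat P$ and $\psi=\chi|\det Dh^{-1}|$. By (2),

$$F=\sum_{i\in\mathbb N_0^d}\psi\,G_i,\qquad G_i=(L_i\hat F)\circ h^{-1}.\tag{6}$$

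Fix $0<\theta<1$ and $m\ge1$, and consider the indices $j$ with $j_k=m$. Call $j$ *narrow* if $j_l\le\theta m$ for all $l\ne k$. The other indices have $w(j)\ge2\theta m$. By Lemma 1 and (4), their norms $\|L_jF\|$ sum to $\lesssim2^{-2\theta^2\sigma m}$.

Now let $j$ be narrow. The terms of (6) with $i_a,i_b>\theta m$ also have total norm $\lesssim2^{-2\theta^2\sigma m}$, by Lemma 1 applied to $\hat F$.

Consider a term with $i_a\le\theta m$. The fields $V_a$ and $\partial_l$, $l\ne k$, form a frame on $O$. So for every $N$ there is an identity of differential operators

$$\partial_k^N(\psi G)=\sum_{|\beta|+q\le N,\ \beta_k=0}\partial^\beta\big(\psi_{\beta,q}V_a^qG\big),\qquad\psi_{\beta,q}\in C_c^\infty(O).$$

To obtain it, express the principal symbol in this frame, subtract the corresponding terms, and induct on the order.

Since $m\ge1$, we can write $L_j=2^{-Nm}L_j'\partial_k^N$, where $L_j'\partial^\beta$ has norm $\lesssim2^{\beta\cdot j}$ on $L^\infty$. Bernstein's inequality gives $\|V_a^qG_i\|\lesssim2^{qi_a}\|L_i\hat F\|$. Therefore

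$$\|L_j(\psi G_i)\|\lesssim2^{-(1-\theta)Nm}\|L_i\hat F\|.$$

The same holds when $i_b\le\theta m$. Choose $N$ with $(1-\theta)N\ge2\sigma$ and sum over $i$. There are at most $(m+1)^d$ narrow indices, so

$$\|L^{(k)}_mF\|\lesssim(m+1)^d\,2^{-2\theta^2\sigma m}.\tag{7}$$

**Step 2: conclude identifiability.** Let $0<\alpha<2\sigma$ and $n>\alpha$. Take $\theta$ close enough to $1$ that $2\theta^2\sigma>\alpha$. By (7) and Bernstein's inequality,

$$\|\Delta^n_{\delta e_k}F\|\lesssim\sum_{m\ge0}\min\big(1,(2^m|\delta|)^n\big)2^{-\alpha m}\lesssim|\delta|^\alpha .$$

Since $F=P$ near $x^0$, and the argument applies to every $t$, we get $\alpha_k\ge2\sigma>2\rho$.

So if $\alpha_k\le2\rho$, the nowhere vanishing vector $\nabla h_k$ has exactly one nonzero entry at each point. The position of that entry is locally constant, hence constant. Thus $h_k$ is a strictly monotone function of one coordinate.

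**Step 3: change coordinates where the density is smooth.** Assume $\alpha_k>2\rho$. Choose $\sigma>\rho$ valid in (3) and a box $B$ on which all $P_t$ have smoothness $2\sigma$ along $x_k$. Choose cutoffs $\chi,\tilde\chi$ compactly supported in $B$, with $\chi=1$ on a smaller box $B'$ and $\tilde\chi=1$ on $\operatorname{supp}\chi$.

Let $h(z)=z+\zeta(z)e_k$, where $0\ne\zeta\in C_c^\infty(B')$ and $\|\partial_k\zeta\|<1$. Then $h$ is a diffeomorphism, and $h_k$ is not a function of one coordinate. Set $\hat s_t=h^{-1}(s_t)$ and $\hat g=g\circ h$. The observations are unchanged, and $\hat P$ is given by (2).

It remains to find a $\sigma'$-decomposition of $\hat P$ for a fixed $\sigma'\in(\rho,\sigma)$. We have

$$\hat P=(1-\chi)P+\chi\hat P,\qquad1-\chi=\sum_l(1-\chi_l)\prod_{l'<l}\chi_{l'} .$$

Lemma 1 handles $(1-\chi)P$.

For the other term, put $F=\tilde\chi P$. The smoothness along $x_k$, inequality (5), and the factorization of $L_m^{(k)}$ in Lemma 1 give $\|L_jF\|\lesssim2^{-2\sigma j_k}$. Lemma 1 also gives $\|L_jF\|\lesssim2^{-\sigma w(j)}$.

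Define $j^*_l=\max(j_l,j_k)$, so that $w(j^*)=\max(w(j),2j_k)$. On $\operatorname{supp}\chi$ we have $\hat P=\sum_jG_j$, where now

$$G_j=\det Dh\cdot(L_jF)\circ h .$$

By the chain rule, a derivative in $z_l$ differentiates $L_jF$ only in $x_l$ or $x_k$. Hence, for $|\beta|\le N_0$,

$$\|\partial^\beta G_j\|\le\varepsilon_j2^{\beta\cdot j^*},\qquad\varepsilon_j=C2^{-\sigma w(j^*)}.$$

**Step 4: build the hidden context.** We have $\sum_j\varepsilon_j2^{\sigma'w(j^*)}<\infty$. By Lemma 2, for every $J$ the function $\sum_{|j|>J}(G_j+C_0\varepsilon_j)$ has a $\sigma'$-decomposition. On $\operatorname{supp}\chi$, the remaining part of $\hat P$ is

$$H=\sum_{|j|\le J}G_j-C_0\sum_{|j|>J}\varepsilon_j .$$

This function has bounded derivatives. Since $\hat P$ is positive and continuous, we can fix $J$ so large that $H$ has a positive lower bound on $\operatorname{supp}\chi$.

Put $\phi_\nu(z)=\prod_l\phi(2^Mz_l-\nu_l)$ and $H'=\sum_\nu H(2^{-M}\nu)\phi_\nu$. Differentiating $H-H'=\sum_\nu(H-H(2^{-M}\nu))\phi_\nu$ gives, for $|\beta|\le N_0$,

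$$\|\partial^\beta(H-H')\|\le\varepsilon2^{M|\beta|},\qquad\varepsilon=C'2^{-M}.$$

Now write

$$\chi H=\chi\,(H-H'+C_0\varepsilon)+\sum_\nu\big(H(2^{-M}\nu)-C_0\varepsilon\big)\chi\phi_\nu .$$

Lemmas 1 and 2 handle the first term. For large fixed $M$, the second is a finite positive combination of smooth nonnegative products. So $\hat P$ has a $\sigma'$-decomposition.

Partition the pasts into a locally finite family of bounded Borel sets, and choose $C,C',J,M$ constant on each. The weights are then measurable in the past, and (3) holds locally uniformly.

Finally, discard products with an identically zero factor, normalize the other factors, and move their integrals into the mixing measure. This leaves the left side of (3) unchanged. The mixing measure has mass $\int\hat P=1$. We have obtained an equivalent model in the class, so $s_k$ is not identifiable. ∎

### A.2 Proof of Theorem 2

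Take an equivalent model satisfying (3) with $\sigma>\rho\ge1$.

**Step 1: show that $h$ is $C^1$.** For every compactly supported cutoff $\chi$, Lemma 1 and Bernstein's inequality give $\sum_j\|\nabla L_j(\chi\hat P)\|<\infty$. So each $\hat P(\cdot\mid\hat u)$ is $C^1$.

Near any point, condition 1 provides pasts $u_0,\dots,u_d$ for which $R=(P(\cdot\mid u_i)/P(\cdot\mid u_0))_{i=1}^d$ is a $C^1$ chart. Homeomorphisms preserve likelihood ratios, so the corresponding ratios of the second model satisfy $\hat R=R\circ h$. Hence $h=R^{-1}\circ\hat R$ locally, and $h$ is $C^1$. Equation (2) now holds, and positivity of $\hat P$ makes $Dh$ invertible.

**Step 2: rescale.** Let $x=h(z)$ be a point from condition 2, and put $\hat F_m=|\det Dh|\,F_m\circ h$. Since $h$ is $C^1$,

$$\hat F_m(z+\delta_mv)/\varepsilon_m\to|\det Dh(z)|\,f(\nabla h_k(z)\cdot v).$$

By (2), $\hat F_m=\sum_i\gamma_i\hat P(\cdot\mid\hat u_i)$. So for $a\ne b$ and fixed $\tau,\tau'$, inequality (3) gives, near $z$,

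$$\big|\Delta^n_{\delta_m\tau e_a}\Delta^n_{\delta_m\tau'e_b}\hat F_m\big|\lesssim\delta_m^{2\sigma}=o(\varepsilon_m).$$

If $\partial_ah_k(z)\,\partial_bh_k(z)\ne0$, passing to the limit gives $\Delta^{2n}_\tau f\equiv0$ for every $\tau$. A continuous function with this property is a polynomial, which is a contradiction.

So $\partial_ah_k\,\partial_bh_k$ vanishes on a dense set, and hence everywhere. We conclude as in Step 2 of A.1. ∎

### A.3 Proof of Corollary 1

The space $\mathcal P_r$ is a $G_\delta$ subset of a Fréchet space, and hence a Baire space. Indeed, positivity is a countable intersection of open conditions, and mass at most one is a closed condition on nonnegative functions. By Dini's theorem, mass one then means that for each $m$ some bounded interval has mass above $1-1/m$ for all $|u|\le m$ and $c\in\Omega$. Each of these conditions is open.

We use one kind of perturbation. Fix a bounded interval $I$ and a smooth, compactly supported density $q$ that vanishes on $I$. Given finitely many distinct pasts in the unit ball, let $0\le\beta\le1$ be continuous and supported in $|u|\le2$. Let it equal $1$ at one chosen past and $0$ at the others. For $\psi\in C_c^\infty(I)$, replace $p_k$ by

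$$p_k+\beta(u)\Big(\psi p_k-q\int\psi p_k\Big).$$

As $\|\psi\|_{C^r}\to0$, this remains in $\mathcal P_r$ and tends to $p_k$, uniformly over the choices of $\beta$. On $I^d$ it multiplies $P$ by $1+\psi(x_k)$ at the chosen past and changes nothing at the others.

**Step 1: condition 1.** Fix a compact cube $K\subset I^d$. By compactness, the spanning property on $K$ is open.

To see that it is dense, fix a small $\kappa>0$, and let $\psi$ be $\kappa$ times a fixed function equal to $\xi$ near the sides of $K$. Choose distinct pasts $u_1,\dots,u_d$ close to $u_0=0$, and perturb mechanism $l$ at $u_l$. As $u_l\to0$, the resulting densities converge in $C^1(K)$ to

$$P(x\mid0)\,(1,\ 1+\kappa x_1,\ \dots,\ 1+\kappa x_d).$$

Their values and gradients therefore span $\mathbb R^{d+1}$ throughout $K$.

**Step 2: condition 2.** Fix $0\ne f\in C_c^\infty(\mathbb R)$, a rational point $x$, an index $k$ and an integer $m$. Consider the mechanisms for which

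$$\sup_{|v|\le m}|F(x+\delta v)/\varepsilon-f(v_k)|<1/m$$

for some $0<\delta<1/m$, some $\varepsilon>\delta^{r+1/m}$, and some $F=\sum_i\gamma_iP(\cdot\mid u_i)$ with $|u_i|\le1$ and $\sum_i|\gamma_i|\le1$. This set is open.

To see that it is dense, note that Taylor polynomials of order $r$ form a finite-dimensional space. So some such $F$, with distinct pasts and $\gamma_1>0$, has zero Taylor polynomial of order $r$ at $x$. Take $I$ with $x$ in the interior of $I^d$, and perturb mechanism $k$ at $u_1$ using

$$\psi(\xi)=\kappa\delta^rf\big((\xi-x_k)/\delta\big).$$

Its $C^r$ norm is $O(\kappa)$, uniformly in $\delta\le1$. After the perturbation,

$$F(x+\delta v)=\gamma_1\kappa P(x\mid u_1)\,\delta^rf(v_k)+o(\delta^r),$$

uniformly for $|v|\le m$. So $\varepsilon=\gamma_1\kappa P(x\mid u_1)\delta^r$ works for small $\delta$.

Intersect these countably many dense open sets, and apply Theorem 2 with $t=1$ and $\rho=r/2$. ∎

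### A.4 Proof of Theorem 3

Take an equivalent model whose dependence graph $\hat G$ has at most as many edges as $G$. Put $f_a=\arctan\circ\,(h^{-1})_a$, and let $S_a$ be the set of coordinates on which $f_a$ depends.

**Step 1: translate pairwise independence.** For bounded continuous $f$, the function $\Phi[f](\mu,\Sigma)=\mathbb E_{\mathcal N(\mu,\Sigma)}f$ is real-analytic on the connected set $\Theta_G$. Write $\Phi_a=\Phi[f_a]$ and $\partial_k=\partial/\partial\mu_k$. Letting $\Sigma=\tau I$ with $\tau\to0$ shows that $\partial_k\Phi_a\equiv0$ exactly when $k\notin S_a$.

Let $a\ne b$ be non-adjacent in $\hat G$. Then $\Phi[f_af_b]=\Phi_a\Phi_b$ at every $(\mu(u),\Sigma(u))$, and hence on all of $\Theta_G$.

Every $\Phi[f]$ satisfies $2\,\partial\Phi/\partial\Sigma_{kk}=\partial_k^2\Phi$, and $\partial\Phi/\partial\Sigma_{kl}=\partial_k\partial_l\Phi$ for each edge $kl$ of $G$. Applying these identities to the product gives

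$$\partial_k\Phi_a\,\partial_l\Phi_b+\partial_l\Phi_a\,\partial_k\Phi_b=0\qquad(l\in N[k]).$$

A product of nonzero analytic functions is nonzero, so the case $l=k$ gives $S_a\cap S_b=\emptyset$. If $k\in S_a$ and $l\in S_b$ were adjacent, the second term would vanish and the first would not. So no edge of $G$ joins $S_a$ to $S_b$.

**Step 2: count edges.** For a set $I$ of indices, let $J=\bigcup_{a\in I}S_a$. With $x_J$ fixed, the coordinates of $h^{-1}$ outside $I$ define a continuous injection $\mathbb R^{d-|J|}\to\mathbb R^{d-|I|}$. Invariance of domain gives $|J|\ge|I|$. By Hall's theorem we may relabel so that $a\in S_a$ for every $a$.

Step 1 now gives $G\subseteq\hat G$, and the edge count gives $G=\hat G$. If $k\in S_a$ and $b\notin N[a]$, Step 1 gives $b\notin N[k]$. Hence $N[k]\subseteq N[a]$. Under the graph condition this forces $S_a=\{a\}$, so $h$ is component-wise.

**Step 3: necessity.** Suppose $N[k]\subseteq N[l]$ with $k\ne l$, and replace $s_l$ by $s_l+s_k$. The new transition at time $t$ is Gaussian with parameters in $\Theta_G$, so its dependence graph is contained in $G$.

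It has the form (1), because a nondegenerate Gaussian vector is the sum of a Gaussian context and small independent isotropic noise. The transitions at other times also have the form (1), since no regularity is imposed in this theorem. Indeed, on a compact set, a positive continuous density can be approximated uniformly and strictly from below by finite positive combinations of the bumps $\phi_\nu$ from A.1. Repeating this on the remainder over growing cubes writes it as a countable mixture of products.

So the new model is an equivalent member of the class, and it mixes two variables. ∎
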